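\documentclass[reqno,11pt]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sN}{\mathscr{N}}

\begin{document}
\title[Autonomous service and double recurrence]
{Queues with autonomous service and dependent governing sequences: double recurrence for two clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A queue with autonomous service is driven by a jointly stationary ergodic sequence of interarrival times $\tau_n$ and spacings $\chi_n$ between service epochs, with $\E\chi_1<\E\tau_1<\infty$. We prove that if the arrival and service processes have no common nonzero eigenfrequency, then almost surely the long-run distribution of the queue length exists and is the same as for independent sequences. Without the assumption on frequencies, a long-run distribution exists for all but countably many offsets between the two clocks. Under a coupling condition, the first result extends to subcritical join-the-shortest-queue models driven by two marked sequences. The main step is a pointwise ergodic theorem: double averages of bounded functions along two special flows over the same ergodic base converge almost surely whenever the roof functions have different finite means. For constant roofs this is the continuous-time form of Bourgain's double recurrence theorem with positive exponents.
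\end{abstract}

\maketitle

\section{Introduction}

\subsection{The goal of the paper}
A server is \emph{autonomous} if its service epochs $x_n=\chi_1+\dots+\chi_n$ are generated whether or not customers are present. Abramov \cite{Abr} approaches the stability of join-the-shortest-queue (JS-queue) models by comparing a usual queue with the autonomous queue built from the same governing sequences $\{\tau_n\}$ and $\{\chi_n\}$. He allows these sequences to depend on one another.

If $\{(\tau_n,\chi_n)\}$ is stationary and ergodic and $\E\chi_1<\E\tau_1$, the long-run behaviour of the usual queue is given by the theorem of Loynes \cite{Loy}. It is sensitive to the dependence between the two sequences (see e.g.\ Conolly \cite{Con}). We ask the corresponding question about the other system in the comparison. \emph{Does the autonomous queue have a long-run distribution, and how much of the dependence does it retain?}

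We show in Theorem \ref{single} that it retains none, provided that the arrival and service processes have no common frequency. For example, if each of the two sequences is i.i.d.\ exponential, then the long-run distribution is that of the $M/M/1$ queue, for every stationary ergodic joint law. When there is a common frequency, the dependence can matter. In that case we prove that a long-run distribution exists for all but countably many offsets of the server's clock. Theorem \ref{jsq} extends the first statement to subcritical JS-queue models satisfying a coupling condition.

\subsection{Motivation}
The classical treatment of autonomous service (Borovkov \cite{Bor}) applies when the net input has stationary increments in \emph{time}. Joint stationarity in the \emph{index} $n$ does not give this property. At time $t$ the system reads the first sequence near the index $t/\E\tau_1$, and the second near $t/\E\chi_1$. Thus one realization is read by two clocks running at different random speeds.

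For deterministic clocks this is the problem of double recurrence. Bourgain \cite{Bou} proved that $N^{-1}\sum_{n<N}f(T^{an}\omega)g(T^{bn}\omega)$ converges almost surely for bounded $f,g$. Other proofs and quantitative forms are due to Demeter \cite{Dem}, Do, Oberlin and Palsson \cite{DOP}, and Becker and Durcik \cite{BD}. Krause \cite{Kra} treated integer parts of linear functions, and the preprint \cite{OAI} treats more than two functions for mixing transformations. In all of these works the iterates do not depend on $\omega$. Ours do depend on it, and their deviation from linear functions is only known to be $o(t)$. On the other hand, double averages of two unrelated transformations may diverge (see Berend \cite{Ber}).

The closest result for random clocks known to us is that of Jacobovic and Kella \cite{JK}. They proved that regenerative processes with dependent cycles and distinct mean cycle lengths are asymptotically independent in distribution. They allow any number of processes, but the vectors of cycles must be i.i.d., with nonarithmetic lengths, and the proof uses a renewal equation.

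Our main result, Theorem \ref{main}, concerns two processes with arbitrary stationary ergodic cycles. It says that \emph{if two bounded processes have different finite mean cycle lengths, then the time average of their product converges almost surely, and the limit is given by Parseval's formula}. No mixing condition and no further moments are needed. For a subcritical queue the means are automatically different.

We keep the general plan of Bourgain's proof, as explained in \cite[Section 3]{Kra}: decompose according to the size of Fourier coefficients, use Plancherel's identity at one scale, and combine scales by counting martingale jumps. Decompositions into structured and uniform parts by convex duality are also known (see Gowers \cite{Gow}), and our stopping intervals are of the usual Carleson type. The step that accommodates random clocks is to define the uniform part as a nearest point in a convex set. This gives an exact energy inequality between scales for each function separately, so no linear relation between the clocks is required.

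\subsection{Organization of the paper}
Section 2 contains the models and definitions. A deterministic estimate for correlations is proved in Section 3, and the ergodic theorem is derived from it in Section 4. Section 5 treats the single-server queue and then JS-queues. Section 6 lists the cases that remain open.

\section{Description of the models and definitions}

\subsection{The models}
We write $e(y)=\exp(2\pi iy)$.

\smallskip
$\bullet$ $T$ is an invertible ergodic measure-preserving transformation of a standard probability space $(\Omega,\mathscr F,\PP)$. The random variables $\tau,\chi$ are positive and integrable, and $\xi,\zeta$ take finitely many values. Put $(\tau_n,\chi_n,\xi_n,\zeta_n)=(\tau,\chi,\xi,\zeta)\circ T^{n-1}$, and
\[
t_0=x_0=0,\qquad t_n-t_{n-1}=\tau_n,\qquad x_n-x_{n-1}=\chi_n\qquad(n\in\Z).
\]
We discard an invariant null set, so that $t_n,x_n\to\pm\infty$ as $n\to\pm\infty$.

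\smallskip
$\bullet$ There are $m$ queues. A customer arrives at time $t_n$. The mark $\xi_n$ is either an index $j$ or an ordering of $\{1,\dots,m\}$. In the first case the customer is \emph{dedicated} and joins queue $j$. In the second he is \emph{opportunistic} and joins a shortest queue, breaking ties by the ordering. The rates of these types of traffic are $\lambda_1,\dots,\lambda_m$ and $\lambda'$, with sum $1/\E\tau$.

\smallskip
$\bullet$ At time $x_n$ one customer leaves queue $\zeta_n$ if it is nonempty. Otherwise the epoch is \emph{wasted}. A service epoch that coincides with an arrival is processed first. The rate of server $j$ is $\mu_j=\PP\{\zeta=j\}/\E\chi$.

\smallskip
$\bullet$ The right-continuous queue-length process $Q(t)=(Q^{(1)}(t),\dots,Q^{(m)}(t))$ is driven by the epochs in $(0,\infty)$. Unless stated otherwise, $Q(0)=0$. In the system \emph{with offset} $w\in\R$ every $x_n$ is replaced by $x_n+w$.

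\smallskip
For $m=1$ we omit the marks, and the model is the system $\mathscr Q_1$ of \cite[Section 3]{Abr}. For $m\ge2$ it is a version of the model $\Gamma_m$ of \cite{Abr}, with one governing sequence for all arrivals and one for all service epochs. The model is \emph{subcritical} if
\begin{equation}\label{load}
\lambda_j<\mu_j\quad(1\le j\le m),\qquad \lambda'+\sum_j\lambda_j<\sum_j\mu_j .
\end{equation}
This is the usual load condition (cf.\ \cite{Abr,FM}). Its last inequality says that $\E\chi<\E\tau$.

\subsection{Definitions}
Let $A=\{(t_n,\xi_n)\}$ and $D=\{(x_n,\zeta_n)\}$. They belong to the Polish space $\sN$ of marked counting measures on $\R$ with the vague topology. Let $\Theta_t$ be the shift that moves time $t$ to the origin. The laws of the time-stationary versions of $A$ and $D$ are
\[
\nu_A=\frac1{\E\tau}\,\E\int_0^\tau\mathbf 1_{\{\Theta_sA\in\cdot\}}\,ds,\qquad
\nu_D=\frac1{\E\chi}\,\E\int_0^\chi\mathbf 1_{\{\Theta_sD\in\cdot\}}\,ds .
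\]
Both are ergodic. A number $\theta$ is an \emph{eigenfrequency} of a flow $\varphi_t$ if $f\circ\varphi_t=e(\theta t)f$ for all $t$ and some nonzero $f\in L^2$. For the flows considered here the eigenfrequencies form a countable group.

\begin{defn}
The processes $A$ and $D$ have \emph{no common frequency} if $0$ is the only common eigenfrequency of $(\nu_A,\Theta_t)$ and $(\nu_D,\Theta_t)$.
\end{defn}

\begin{defn}
A sample path of $Q$ has the \emph{long-run distribution} $\pi$ if $\pi$ is a probability distribution and $t^{-1}\int_0^t\mathbf 1_{\{Q(s)=q\}}ds\to\pi(q)$ for all $q\in\Z_+^m$.
\end{defn}

\begin{defn}
The \emph{independent version} of the model is the system whose input has the law $\nu_A\otimes\nu_D$. A law $\Lambda$ on $\sN^2$ has the \emph{coupling property} if, for $\Lambda$-almost every input, the paths started from any two states eventually coincide.
\end{defn}

\section{A sample-path estimate for correlations}

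This section is deterministic. Intervals are intervals of integers, $\|\cdot\|$ is the norm of $\ell^2(\Z)$, and $f,g$ are complex sequences bounded by $1$ in modulus. Put
\[
\|r\|_*=\sup_{\theta,V}\Big|\sum_{y\in V}r(y)e(\theta y)\Big|,
\]
where $\theta\in\R$ and $V$ is a finite interval. For a finite interval $W$ and $\delta>0$, let $R_W=R_W^\delta f$ be the point nearest to $f\mathbf 1_W$ in the closed convex set $\{r\in\ell^2(\Z):\|r\|_*\le\delta|W|\}$. Let $P_W=P_W^\delta f=f\mathbf 1_W-R_W$. We call $\delta$ the \emph{level} of this decomposition.

\begin{prop}\label{proj}
{\rm(a)} $P_W$ and $R_W$ are supported in $W$ and have norms at most $|W|^{1/2}$.

{\rm(b)} $P_W$ is a finite sum $\sum_ic_ie(\theta_i\,\cdot)\mathbf 1_{V_i}$, where the $V_i$ are intervals and $\sum_i|c_i|\le1/\delta$.

{\rm(c)} If $|W|=|I|$, then $\|P_W-P_I\|$ and $\|R_W-R_I\|$ are at most $|W\triangle I|^{1/2}$.

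{\rm(d)} For every partition of $W$ into intervals $J$,
\[
\sum_J\|(P_W-P_J)\mathbf 1_J\|^2=\sum_J\|(R_W-R_J)\mathbf 1_J\|^2\le\sum_J\|P_J\|^2-\|P_W\|^2 .
\]
\end{prop}

\begin{proof}
Multiplication by $\mathbf 1_W$ increases neither $\|\cdot\|_*$ nor the distance to $f\mathbf 1_W$. This gives the claim on supports. The nearest point satisfies
\begin{equation}\label{var}
\operatorname{Re}\langle P_W,r-R_W\rangle\le0\qquad\text{whenever }\|r\|_*\le\delta|W|.
\end{equation}
Taking $r=0$ gives $\|P_W\|^2+\|R_W\|^2\le|W|$, which proves (a).

By \eqref{var} and (a), the norm of $P_W$ dual to $\|\cdot\|_*$ on $\mathbb C^W$ is at most $1/\delta$. The dual unit ball is the absolutely convex hull of the compact set of sequences $e(\theta\,\cdot)\mathbf 1_V$, $V\subset W$. This proves (b).

A projection onto a closed convex set and the identity minus this projection are both $1$-Lipschitz. This proves (c).

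Finally, $r=\sum_JR_J$ satisfies $\|r\|_*\le\delta|W|$. Hence \eqref{var} gives
\[
\sum_J\|P_J\|^2=\|P_W+(R_W-r)\|^2\ge\|P_W\|^2+\|R_W-r\|^2,
\]
which is (d).
\end{proof}

A \emph{tree} is a family of dyadic intervals obtained from one interval, the root, by repeatedly adding both halves of a member. Members that are not halved are \emph{leaves}. For a family $\sS$ of dyadic intervals, $J^{\sS}$ denotes the smallest member of $\sS$ containing $J$.

\begin{prop}\label{stop}
Let numbers $0\le E(J)\le b|J|$ and $\Delta(I,J)\ge0$ be given for members $J\subset I$ of a tree with root $I_0$. Suppose that
\begin{equation}\label{energy}
\sum_J\Delta(I,J)\le\sum_JE(J)-E(I)
\end{equation}
for every partition of a member $I$ into members $J$. Then for each $\varepsilon>0$ there is a subfamily $\sS\ni I_0$ of total length at most $(1+b\varepsilon^{-2})|I_0|$ such that $\Delta(J^{\sS},J)\le\varepsilon^2|J|$ for every member $J$.
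\end{prop}

\begin{proof}
Note that $\Delta(I,I)=0$. Select $I_0$. Whenever $I$ is selected, select also its \emph{successors}, the maximal members $J\subset I$ with $\Delta(I,J)>\varepsilon^2|J|$. The last assertion then holds. Complete the successors of each selected $I$ to a partition of $I$ by leaves, and sum \eqref{energy} over the selected $I$. The terms $E(J)$ of selected $J\ne I_0$ cancel, and each leaf is used for completion only once. Thus $\varepsilon^2\sum_{J\in\sS\setminus\{I_0\}}|J|\le b|I_0|$.
\end{proof}

Let $K\ge1$. We call $\Gamma\subset\Z^2$ \emph{$K$-admissible} if any two distinct points $(u,v)$, $(u',v')$ of $\Gamma$ satisfy
\begin{equation}\label{adm}
u-v\ne u'-v',\qquad K^{-1}|u-u'|\le|v-v'|\le K|u-u'|.
\end{equation}
In the next two propositions $M$ is a power of two and $\Gamma\subset[0,M)^2$ is $K$-admissible. To each $(u,v)\in\Gamma$ is assigned a power of two $N=N(u,v)\le M$, and we write $W=[u,u+N)$, $W'=[v,v+N)$ and
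\[
[p,r]=\frac1N\sum_{y\in\Z}p(u+y)r(v+y).
\]
Constants depending only on $K$ are denoted by $C_K$.

\begin{prop}\label{level}
Let $0<\delta'\le2\delta$ and $0<\varepsilon<1$. If $\big|[P_W^\delta f,R_{W'}^{\delta'}g]\big|>80\varepsilon$ at every point of $\Gamma$, then $|\Gamma|\le C_K\delta^2\varepsilon^{-12}M$.
\end{prop}

\begin{proof}
In this proof $P_I=P_I^\delta f$ and $R_I=R_I^{\delta'}g$. Let $\eta$ be the power of two with $\varepsilon^2/4<\eta\le\varepsilon^2/2$.

\smallskip
\emph{Step 1. Reduction to dyadic squares.}
Translate $f$ and the first coordinates by a uniform random element of $[0,M)$. Independently, do the same with $g$ and the second coordinates. For a given point, the residues of $u$ and $v$ modulo $N(u,v)$ both lie in $[0,\eta N]$ with probability at least $\eta^2$. Fix a translation for which at least $\eta^2|\Gamma|$ points have this property, and discard the others. It suffices to show that the new set $\Gamma\subset[0,2M)^2$ has at most $C_K\delta^2\varepsilon^{-8}M$ points.

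For a dyadic square $S=I\times I'\subset[0,2M)^2$ of side $N$, put
\[
c_S(d)=\frac1N\sum_yP_I(y+d)R_{I'}(y).
\]
We say that $S$ \emph{detects} $(u,v)$ if $|c_S(u-v)|>\varepsilon$. By Plancherel's identity,
\[
\sum_d|c_S(d)|^2\le N^{-2}\|P_I\|^2\|R_{I'}\|_*^2\le4\delta^2N .
\]
The differences $u-v$ are distinct on $\Gamma$, so $S$ detects at most $4\delta^2\varepsilon^{-2}N$ points of $\Gamma$. Call the sum of the sides of a family of squares its \emph{weight}. We have to find a family of weight at most $C_K\varepsilon^{-6}M$ that detects every point of $\Gamma$.

For $(u,v)\in S$ let $a=u-\min I$ and $b=v-\min I'$ be the local coordinates, and put $\kappa_S=1-|a-b|/N$. If $S$ has side $N(u,v)$, then $|W\triangle I|$ and $|W'\triangle I'|$ are at most $\varepsilon^2N$. By Proposition \ref{proj}(a),(c), this square satisfies
\begin{equation}\label{own}
|c_S(u-v)|>78\varepsilon,\qquad\kappa_S\ge1/2 .
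\end{equation}

A square is \emph{occupied} if it meets $\Gamma$. By \eqref{adm}, a dyadic interval is the first side of at most $K+2$ occupied squares, and likewise for the second side.

\smallskip
\emph{Step 2. Stopping intervals for each function.}
Apply Propositions \ref{proj}(d) and \ref{stop} to $f$ and to $g$ on the tree of all dyadic subintervals of $[0,2M)$. We obtain families $\sA$ and $\sB$, each of total length at most $4\varepsilon^{-2}M$, such that for every dyadic $J$
\begin{equation}\label{close}
\|(P_{J^{\sA}}-P_J)\mathbf 1_J\|^2\le\varepsilon^2|J|,\qquad
\|(R_{J^{\sB}}-R_J)\mathbf 1_J\|^2\le\varepsilon^2|J| .
\end{equation}

Let $B\in\sB$. Its \emph{cells} are its successors and the singletons of $B$ not covered by them. Define a sequence $\widetilde R_B$ on $B$ as follows. On a successor $J$ it equals $R_{\widehat J}$, where $\widehat J$ is the dyadic parent of $J$. On any other cell $J$ it equals $R_J$. In the first case $\widehat J^{\,\sB}=B$, and in the second $J^{\sB}=B$. Hence
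\begin{equation}\label{glue}
\|\widetilde R_B\mathbf 1_J\|_*\le4\delta|J|,\qquad
\|(\widetilde R_B-R_B)\mathbf 1_J\|^2\le2\varepsilon^2|J|
\end{equation}
for every cell $J$, and by addition for every union $J$ of cells. The dyadic intervals that are unions of cells form a tree $\mathscr T_B$. It contains every $J$ with $J^{\sB}=B$.

\smallskip
\emph{Step 3. Stopping intervals for the pair.}
An occupied square $I\times I'$ is \emph{principal} if $I\in\sA$ or $I'\in\sB$. The principal squares have weight at most $C_K\varepsilon^{-2}M$.

Fix a principal square $S_0=I_0\times I_0'$. Put $B=(I_0')^{\sB}$, and write
\[
p=P_{I_0^{\sA}}=\sum_ic_ie(\theta_i\,\cdot)\mathbf 1_{V_i},\qquad\sum_i|c_i|\le1/\delta .
\]
For $J\in\mathscr T_B$ with $J\subset I_0'$, put
\[
z_i(J)=\frac1{|J|}\sum_{y\in J}\widetilde R_B(y)e(\theta_iy).
\]
By \eqref{glue}, $|z_i(J)|\le4\delta$. Each $z_i$ is a martingale on this tree, so \eqref{energy} holds with equality for
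\[
E(J)=\frac{|J|}\delta\sum_i|c_i||z_i(J)|^2\le16|J|,\qquad
\Delta(I,J)=\frac{|J|}\delta\sum_i|c_i||z_i(J)-z_i(I)|^2 .
\]
Proposition \ref{stop} gives a family $\sC=\sC(S_0)$ of total length at most $17\varepsilon^{-2}|I_0'|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mart}
\sum_i|c_i||z_i(J)-z_i(J^{\sC})|\le\varepsilon .
\end{equation}

To an occupied square $S=I\times I'$ of side $N$ we attach the objects $B,p,z_i,\sC$ of the smallest principal square $S_0\supset S$. Then $I^{\sA}=I_0^{\sA}$ and $(I')^{\sB}=B$. Say that $V_i$ \emph{splits} $I$ if $\emptyset\ne V_i\cap I\ne I$. We call $S$ \emph{irregular} if one of the following holds, and \emph{regular} otherwise:

(i) $S=S_0$ or $N<1/\eta$;

(ii) $I'$ contains a member of $\sB\cup\sC$ of length at least $\eta N$;

(iii) the sum of $|c_i|$ over those $i$ for which $V_i$ splits $I$ exceeds $\varepsilon/\delta$.

The occupied squares of one size have weight at most $C_KM$, so type (i) has weight at most $C_K\varepsilon^{-2}M$. The dyadic intervals that contain a given $J$ and have length at most $|J|/\eta$ have total length at most $2|J|/\eta$. Summing over $\sB$ and all families $\sC(S_0)$, we see that type (ii) has weight at most $C_K\eta^{-1}\varepsilon^{-4}M$. Each $V_i$ splits at most two dyadic intervals of a given length. So for given $S_0$ and $N$ at most $2/\varepsilon$ intervals $I$ satisfy (iii), and type (iii) has weight at most $C_K\varepsilon^{-3}M$. In total, the irregular squares have weight at most $C_K\varepsilon^{-6}M$.

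\smallskip
\emph{Step 4. Correlations on regular squares.}
Let $S$ be regular, $(u,v)\in S$ and $d=u-v$. We claim that
\begin{equation}\label{approx}
|c_S(d)-\kappa_SL|\le24\varepsilon,\qquad\text{where }\
L=\sum_ic_i\mathbf 1_{V_i}(u)e(\theta_id)\,z_i\big((I')^{\sC}\big).
\end{equation}
The sum defining $c_S(d)$ runs over the interval $O=I'\cap(I-d)$ of length $\kappa_SN$. By \eqref{close} and \eqref{glue},
\[
\|(P_I-p)\mathbf 1_I\|\le\varepsilon\sqrt N,\qquad\|p\mathbf 1_I\|\le2\sqrt N,\qquad
\|(R_{I'}-\widetilde R_B)\mathbf 1_{I'}\|\le3\varepsilon\sqrt N .
\]
Hence $c_S(d)$ is within $7\varepsilon$ of
\[
\sum_ic_ie(\theta_id)\,\frac1N\sum_{y\in O}\mathbf 1_{V_i}(y+d)\widetilde R_B(y)e(\theta_iy).
\]
Replace $\mathbf 1_{V_i}(y+d)$ by $\mathbf 1_{V_i}(u)$. This changes only the terms for which $V_i$ splits $I$. Since (iii) fails, \eqref{glue} bounds the error by $8\varepsilon$.

Now divide $I'$ into dyadic intervals $J$ of length $\eta N$. Since (ii) fails, each of them belongs to $\mathscr T_B$ and satisfies $J^{\sC}=(I')^{\sC}$. The interval $O$ consists of some number $n$ of these intervals and parts of at most two others, so $|n\eta-\kappa_S|\le2\eta$. By \eqref{glue}, the parts contribute at most $8\eta$. By \eqref{mart}, the whole intervals contribute $n\eta L$ with an error of at most $\varepsilon$. As $|L|\le4$, the total error is at most $16\varepsilon+16\eta\le24\varepsilon$.

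\smallskip
\emph{Step 5. The detecting family.}
Take all irregular squares. For each of the four children of an irregular square, add the dyadic subsquares of that child which contain its upper left or lower right corner. This multiplies the weight by at most $9$. We show that the resulting family detects every $(u,v)\in\Gamma$.

Let $S$ be the square in \eqref{own}. If it is irregular, we are done. Otherwise let $S^+\supset S$ be the largest dyadic square such that all dyadic squares from $S$ to $S^+$ are regular. The square $[0,2M)^2$ is principal, so $S^+$ is a child of an irregular square. A regular square has the same $S_0$ and the same $(I')^{\sC}$ as its parent. Therefore $L$ is the same along the whole chain, and $|L|>54\varepsilon$ by \eqref{own} and \eqref{approx}.

Let $S'$ be the largest square of the chain with $\kappa_{S'}\ge1/2$. By \eqref{approx} it detects $(u,v)$. If $S'=S^+$, it belongs to the family. If not, then in $S^+$ the number $|a-b|$ exceeds half the side. Suppose that $a>b$. Then the point lies in the lower right child, and its local coordinates there again satisfy $a>b$. This argument can be repeated until $S'$ is reached, so $S'$ contains the lower right corner of $S^+$. The case $a<b$ is symmetric.
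\end{proof}

\begin{prop}\label{key}
Let $0<\delta<1$ and $C_0=320\sum_{k\ge0}2^{-k/12}$. Suppose that at every point of $\Gamma$
\[
\|f\mathbf 1_W\|_*\le\delta N,\qquad\|g\mathbf 1_{W'}\|_*\le\delta N,\qquad
\big|[f\mathbf 1_W,g\mathbf 1_{W'}]\big|>C_0\delta^{1/12}.
\]
Then $|\Gamma|\le C_K\delta M$.
\end{prop}

\begin{proof}
Put $\delta_k=2^{-k}\delta$. Let $f\mathbf 1_W=p_k+r_k$ and $g\mathbf 1_{W'}=p_k'+r_k'$ be the decompositions at level $\delta_k$. Then $r_0=f\mathbf 1_W$, $r_0'=g\mathbf 1_{W'}$, and $r_k,r_k'\to0$. Telescoping $[r_k,r_k']$ gives
\[
[f\mathbf 1_W,g\mathbf 1_{W'}]=\sum_{k\ge0}\Big([p_{k+1},r_k']-[p_k,r_k']+[r_{k+1},p_{k+1}']-[r_{k+1},p_k']\Big).
\]
So at every point there is a $k$ for which one of the four terms exceeds $80\delta_k^{1/12}$ in modulus. In each term the level of $r$ is at most twice the level of $p$. Apply Proposition \ref{level} with $\varepsilon=\delta_k^{1/12}$, interchanging the coordinates for the last two terms. A given term is then large at no more than $C_K\delta_kM$ points. It remains to sum over $k$.
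\end{proof}

\section{Double recurrence for two clocks}

A \emph{$\tau$-process} is a bounded measurable function $F:\R\times\Omega\to\mathbb C$ such that
\[
F(s,T\omega)=F(s+\tau(\omega),\omega).
\]
A bounded measurable function of $\Theta_sA$ is an example. Let $\varphi_s$ be the special flow over $T$ with roof $\tau$. It acts ergodically on $X=\{(\omega,y):0\le y<\tau(\omega)\}$ with the measure $d\PP\,dy/\E\tau$. The $\tau$-processes are exactly the functions $F(s,\omega)=f(\varphi_s(\omega,0))$ with $f$ bounded and measurable on $X$. Let $H_\tau$ be the group of eigenfrequencies of $\varphi_s$. We define $\chi$-processes, the flow $\psi_s$ and the group $H_\chi$ in the same way.

A flow-invariant set of full measure contains $(\omega,0)$ for almost every $\omega$, so Birkhoff's theorem holds at these points. Likewise, for each $\theta$ the limit
\[
\widehat F(\theta)=\lim_{t\to\infty}\frac1t\int_0^tF(s)e(-\theta s)\,ds
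\]
exists almost surely. The process $\widehat F(\theta)e(\theta s)$ corresponds to the projection of $f$ onto the eigenspace of $\theta$, and $|\widehat F(\theta)|$ is the norm of that projection.

We use the uniform Wiener--Wintner theorem (\cite{Bou}; see also \cite{Ass}). \emph{If $U$ is an ergodic transformation and $f\in L^\infty$ is orthogonal to all eigenfunctions of $U$, then for almost every $z$}
\begin{equation}\label{ww}
\sup_\theta\Big|\sum_{0\le k<N}f(U^kz)e(k\theta)\Big|=o(N).
\end{equation}

\begin{thm}\label{main}
Assume that $\E\tau\ne\E\chi$. Then for every $\tau$-process $F$ and every $\chi$-process $G$, almost surely,
\begin{equation}\label{parseval}
\lim_{t\to\infty}\frac1t\int_0^tF(s)G(s)\,ds=\sum_{\theta\in H_\tau\cap H_\chi}\widehat F(\theta)\widehat G(-\theta),
\end{equation}
and the series converges absolutely.
\end{thm}

\begin{proof}
Let $f,g$ be the functions corresponding to $F,G$, and write $Z(t,\omega)=t^{-1}\int_0^tFG\,ds$. Absolute convergence follows from Bessel's inequality. By Birkhoff's theorem,
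\begin{equation}\label{cs}
\limsup_{t\to\infty}|Z(t)|\le\|f\|_2\|g\|_2\quad\text{a.s.}
\end{equation}
Formula \eqref{parseval} is immediate if $f$ or $g$ is a finite sum of eigenfunctions. By \eqref{cs} it holds if $f$ or $g$ lies in the closed span of the eigenfunctions. The projection onto that span is a conditional expectation and preserves boundedness. So it remains to prove that $Z(t)\to0$ when both $f$ and $g$ are orthogonal to all eigenfunctions.

The averages $a^{-1}\int_0^af\circ\varphi_y\,dy$ keep this orthogonality and tend to $f$ in $L^2$ as $a\to0$. By \eqref{cs} we may therefore assume that $|F|,|G|\le1$ and that $F,G$ are Lipschitz in $s$, with a nonrandom constant $\ell$.

Let $h>0$ be such that $\varphi_h$ and $\psi_h$ are ergodic. This excludes countably many values. The spectral measure of $f$ is continuous, so $f$ is orthogonal to the eigenfunctions of $\varphi_h$. For almost every $\omega$, relation \eqref{ww} with $U=\varphi_h$ holds at $z=\varphi_y(\omega,0)$ for almost every $y$. By the Lipschitz property it holds uniformly in $y\in[-h,0]$. A sum over a subinterval of $[0,N)$ is a difference of two initial sums. Hence
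\begin{equation}\label{unif}
\sup_{-h\le y\le0}\frac1N\big\|\{F(y+kh)\}_{0\le k<N}\big\|_*\to0\quad\text{a.s.},
\end{equation}
and the same is true for $G$. We claim that
\begin{equation}\label{claim}
\limsup_{j\to\infty}|Z(2^jh)|\le4\ell h\quad\text{a.s.}
\end{equation}

Suppose instead that the upper limit exceeds $4\ell h+\sigma$ with positive probability, where $\sigma>0$. Put $\alpha=\E\tau$, $\beta=\E\chi$ and $\gamma=\min(\alpha,\beta,|\alpha-\beta|)/8$. For some integer $k_0\ge h/\gamma$, the event $\Omega_0$ on which, in addition,
\[
|t_k-\alpha k|\le\gamma k,\qquad|x_k-\beta k|\le\gamma k\qquad\text{for all }k\ge k_0,
\]
has probability $p>0$.

Take any $\delta\in(0,1)$ with $C_0\delta^{1/12}<\sigma$. Almost everywhere on $\Omega_0$ there is a power of two $N$ such that $|Z(Nh)|>4\ell h+\sigma$ and the quantities \eqref{unif} for $F$ and $G$ are at most $\delta$. Choose $N_1$ so that the event $\Omega_1\subset\Omega_0$ on which there is such an $N\le N_1$ has probability at least $p/2$.

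Fix a typical $\omega$ and a large $n_0$. By Birkhoff's theorem, some residue class modulo $k_0$ contains at least $pn_0/(3k_0)$ indices $n\in[0,n_0)$ with $T^n\omega\in\Omega_1$. Let $\Gamma$ consist of the corresponding points
\[
(u_n,v_n)=(\lfloor t_n/h\rfloor,\lfloor x_n/h\rfloor).
\]
For two such indices $n$ and $n+k$ with $k>0$,
\[
|h(u_{n+k}-u_n)-\alpha k|\le2\gamma k,\qquad|h(v_{n+k}-v_n)-\beta k|\le2\gamma k .
\]
Thus the points are distinct, and $\Gamma$ is $K$-admissible with $K=2\max(\alpha/\beta,\beta/\alpha)$. Also $\Gamma\subset[0,M)^2$ for a power of two $M$ with $N_1\le M\le4\max(\alpha,\beta)n_0/h$.

Consider the sequences $f_k=F(kh,\omega)$ and $g_k=G(kh,\omega)$. We have $f_{u_n+k}=F(y+kh,T^n\omega)$ with $y=hu_n-t_n\in[-h,0]$, and similarly for $g_{v_n+k}$. The Lipschitz property gives
\[
\Big|Z(Nh,T^n\omega)-\frac1N\sum_{0\le k<N}f_{u_n+k}\,g_{v_n+k}\Big|\le4\ell h .
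\]
Hence all assumptions of Proposition \ref{key} hold, and
\[
\frac p{3k_0}\le\frac{4C_K\max(\alpha,\beta)}h\,\delta .
\]
The numbers $p,k_0,K,h$ do not depend on $\delta$, so this is false for small $\delta$. This proves \eqref{claim}.

For $c>0$ outside a countable set, \eqref{claim} applies to all $h=2^{-i}c$, and so $Z(2^jc)\to0$ almost surely. Take a countable dense set of such $c$ in $[1,2]$. Since $|Z(t)-Z(t')|\le2|t-t'|/\max(t,t')$, we conclude that $Z(t)\to0$ almost surely.
\end{proof}

\begin{rem}
The assumption on the means cannot be omitted from \eqref{parseval}. If $\tau=\chi$, the flow is weakly mixing and $F=G$ is real with mean zero, then the left side is $\|f\|_2^2$ and the right side is $0$.
\end{rem}

\begin{rem}
Constant roofs $\tau=1/a$, $\chi=1/b$ give the averages of $f(T^{\lfloor as\rfloor}\omega)g(T^{\lfloor bs\rfloor}\omega)$, as in Bourgain's theorem. For a nonconstant example, let $U$ be an invertible ergodic transformation and $U_E$ its first return map to a set $E$ of measure strictly between $0$ and $1$. Then, for bounded $f$ and $g$,
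\[
\frac1N\sum_{0\le n<N}f(U^nz)\,g(U_E^nz)
\]
converges for almost every $z\in E$. Indeed, take $T=U_E$, let $\tau$ be the return time and $\chi=1$, and put $F(s,z)=f(U^{\lfloor s\rfloor}z)$, $G(s,z)=g(U_E^{\lfloor s\rfloor}z)$. By Kac's formula $\E\tau>1$.
\end{rem}

\section{Long-run distributions of queues and JS-queues}

Throughout this section we assume \eqref{load}. We first describe the input as seen from a typical moment of time.

\begin{prop}\label{input}
Almost surely the measures $\Lambda_t=t^{-1}\int_0^t\mathbf 1_{\{(\Theta_sA,\Theta_sD)\in\cdot\}}ds$ converge weakly to a shift-invariant law $\Lambda$ on $\sN^2$, possibly random, with marginals $\nu_A$ and $\nu_D$. If $A$ and $D$ have no common frequency, then $\Lambda=\nu_A\otimes\nu_D$.
\end{prop}

\begin{proof}
The marginals converge by Birkhoff's theorem, so $\Lambda_t$ is tight along every sequence $t\to\infty$. Apply Theorem \ref{main} to $F(s)=f(\Theta_sA)$ and $G(s)=g(\Theta_sD)$, where $f,g$ run over a countable family of bounded continuous functions whose products determine measures on $\sN^2$. It follows that all limit points coincide. The coefficient $\widehat F(\theta)$ vanishes almost surely unless $\theta$ is an eigenfrequency of $\nu_A$, and similarly for $G$. So without a common frequency only the term $\widehat F(0)\widehat G(0)=\int f\,d\nu_A\int g\,d\nu_D$ remains in \eqref{parseval}.
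\end{proof}

Next we bound the queues by functionals of $A$ and $D$ separately. Choose $b>0$ such that $\mu_j-\lambda_j\ge b$ for all $j$ and $\sum_j(\mu_j-\lambda_j)-\lambda'\ge mb$. Let $\Xi$ run over the $2m+1$ streams of dedicated arrivals, opportunistic arrivals and service epochs, and let $\varrho_\Xi$ be their rates. Put
\[
Y(t)=\sum_\Xi\,\sup_{-\infty<s\le t}\Big\{\big|\Xi(s,t]-\varrho_\Xi(t-s)\big|-\frac{b(t-s)}{4m(2m+1)}\Big\}.
\]
For the system with offset $w$ we have $Y(t)=Y_A(\Theta_tA)+Y_D(\Theta_{t-w}D)$. By the ergodic theorem, the functionals $Y_A$ and $Y_D$ are almost surely finite under $\nu_A$ and $\nu_D$. We write $|q|=\sum_jq_j$.

\begin{prop}\label{bound}
If $Q(0)=q$, then $\max_jQ^{(j)}(t)\le m(2+2|q|+4Y(t))$ for all $t\ge0$.
\end{prop}

\begin{proof}
Let $Q_{\max}$ and $Q_{\min}$ be the largest and smallest queue lengths. Fix $j$ and $t'\in[0,t]$. Let $s'$ be the last arrival or service epoch in $(0,t']$ at which $Q^{(j)}\le Q_{\min}+1$. Let $s$ be the last epoch in $(0,s']$ at which $Q_{\min}\le1$. In either case take $0$ if there is no such epoch.

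During $(s',t']$ queue $j$ receives no opportunistic customer and wastes no service epoch. During $(s,s']$ no server wastes an epoch. Moreover,
\[
Q^{(j)}(s')\le\frac{|Q(s')|}m+1+|q|,\qquad|Q(s)|\le(m-1)Q_{\max}(s)+1+|q| .
\]
On each of these two intervals, the deviations of the streams from their rates times the length add up to at most $2Y(t)+b(t-s)/(2m)$. Consequently,
\[
Q^{(j)}(t')\le\Big(1-\frac1m\Big)Q_{\max}(s)-b(t'-s)+\frac bm(t-s)+2+2|q|+4Y(t).
\]
Put $V=\sup_{0\le s\le t}\{Q_{\max}(s)-b(t-s)\}$, which is finite. Subtracting $b(t-t')$ and taking the supremum over $j$ and $t'$, we obtain $V\le(1-1/m)V+2+2|q|+4Y(t)$. Since $Q_{\max}(t)\le V$, the result follows.
\end{proof}

An offset $w$ is \emph{exceptional} for $\Lambda$ if, with positive $\Lambda$-probability, some arrival epoch equals some service epoch plus $w$. The differences of epochs are countably many random variables, each with countably many atoms. So there are at most countably many exceptional offsets. For $\nu_A\otimes\nu_D$ there are none, because a stationary point process has no fixed atoms.

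\begin{prop}\label{local}
The following holds almost surely for all offsets $w$ that are not exceptional for $\Lambda$. If $\Lambda$ has the coupling property for the system with offset $w$, then this system has the long-run distribution $\lim_{L\to\infty}\pi_L$. Here $\pi_L$ is the law at time $L$ of the initially empty system with offset $w$ and input law $\Lambda$.
\end{prop}

\begin{proof}
Fix $\omega$ for which Proposition \ref{input} holds, and for which Birkhoff's theorem holds for the events $\{Y_A>y\}$ and $\{Y_D>y\}$ with integer $y$. By Proposition \ref{bound}, for every $w$ the set $\{t:Q_{\max}(t)>k\}$ has upper density at most $\varepsilon_k$, where $\varepsilon_k\to0$.

The input during $(t-L,t]$ defines a map $\Phi_{t,L}$ of $\Z_+^m$ into itself, and $Q(t)=\Phi_{t,L}(Q(t-L))$ for $t\ge L$. This map depends only on the ordered list of marks in the interval. For $\Lambda$-almost every input, the epochs are distinct and avoid $-L$ and $0$, so the list for $(-L,0]$ is locally constant at that input. Weak convergence and shift invariance now give two facts.

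First, $\Phi_{t,L}(0)$ has the long-run distribution $\pi_L$. Second, the set of $t$ for which $\Phi_{t,L}$ is not constant on $\{0,\dots,k\}^m$ has a density $p_{k,L}$, equal to the $\Lambda$-probability that these initial states have not merged by time $L$. By the coupling property, $p_{k,L}\to0$ as $L\to\infty$.

Thus $\{t:Q(t)\ne\Phi_{t,L}(0)\}$ has upper density at most $\inf_k(\varepsilon_k+p_{k,L})$, which tends to $0$. Hence $\pi_L$ is Cauchy in total variation, and its limit is the long-run distribution of $Q$.
\end{proof}

\begin{thm}\label{single}
Let $m=1$ and $\E\chi<\E\tau$.

{\rm(a)} If $A$ and $D$ have no common frequency, then almost surely $Q$ has a long-run distribution, and it equals the limiting distribution of the independent version. In particular, it is determined by the separate laws of $\{\tau_n\}$ and $\{\chi_n\}$.

{\rm(b)} In general, almost surely, the system with offset $w$ has a long-run distribution for all $w$ outside a countable set, which may depend on $\omega$.
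\end{thm}

\begin{proof}
Under any law with marginals $\nu_A,\nu_D$, and for any offset, the number of arrivals minus the number of service epochs in $(0,t]$ tends to $-\infty$. So the larger of two ordered paths reaches $0$, and the paths coincide from then on. Thus the coupling property holds, and Propositions \ref{input} and \ref{local} apply.
\end{proof}

\begin{rem}
Let the $\tau_n$ be i.i.d.\ exponential and $\chi_n=\varrho\tau_{n+1}$ with $0<\varrho<1$. In the usual queue every customer leaves before the next one arrives, so the queue length never exceeds $1$. The autonomous queue spends the fraction $(1-\varrho)\varrho^k$ of time in state $k$, because a Poisson process has no nonzero eigenfrequency.
\end{rem}

\begin{rem}
The assumption on frequencies in (a) cannot be omitted. Let $\tau_n$ alternate between $1$ and $5$, and $\chi_n$ between $1$ and $2$, with a uniformly random initial parity. If $\tau_n=1$ is paired with $\chi_n=1$, the long-run mean queue length is $1/2$. If it is paired with $\chi_n=2$, this mean is $2/3$ when $\tau_1=1$ and $1/3$ when $\tau_1=5$. So the long-run distribution can depend on the joint law, and it can be random although the governing sequence is ergodic.
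\end{rem}

\begin{thm}\label{jsq}
Let $m\ge1$ and assume \eqref{load}. Suppose that $A$ and $D$ have no common frequency and that $\nu_A\otimes\nu_D$ has the coupling property. Then almost surely the JS-queue model has a long-run distribution, equal to the limiting distribution of its independent version.

Both suppositions hold if the pairs $(\tau_n,\xi_n)$ are i.i.d.\ and $\tau$ is nonarithmetic and unbounded. Nothing further is then required of the service sequence or of its dependence on the arrivals.
\end{thm}

\begin{proof}
The first statement follows from Propositions \ref{input} and \ref{local}. We prove the second.

An eigenfrequency $\theta$ of $\nu_A$ gives a function $a$ of the i.i.d.\ sequence with $|a|=1$ and $a\circ T^n=e(\theta t_n)a$. Suppose that $|\E e(\theta\tau)|<1$. Approximating $a$ by functions of finitely many coordinates, we find that $1=\E[\overline{a\circ T^n}\,e(\theta t_n)a]\to0$, which is absurd. So $e(\theta\tau)$ is constant. This constant is an eigenvalue of a Bernoulli shift and therefore equals $1$. As $\tau$ is nonarithmetic, $\theta=0$. Thus there is no common frequency, and $\nu_A\otimes\nu_D$ is ergodic.

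Consider two initial states with at most $k$ customers. Choose $y$ so that $\nu_A\{Y_A\le y\}>0$ and $\nu_D\{Y_D\le y\}>0$. For large $L$, with positive $\nu_D$-probability, $Y_D\le y$ and every server has at least $m(2+2k+8y)$ epochs in $(0,L]$. The functional $Y_A$ depends only on the past, and $\tau$ is unbounded. So by the renewal property, with positive $\nu_A$-probability, $Y_A\le y$ and there is no arrival in $(0,L]$. By ergodicity, almost surely under $\nu_A\otimes\nu_D$, both events occur for the input shifted by some $t>0$. By Proposition \ref{bound}, both systems are empty at time $t+L$.
\end{proof}

\section{Concluding remarks}

Three questions are not settled here. First, we have not shown that convergence holds, or that it can fail, at an exceptional offset. When there is a common frequency, the offset $w=0$ may be exceptional. Second, Theorem \ref{main} says nothing about the existence of the limit when $\E\tau=\E\chi$. Third, our JS-queue model has two clocks. If every stream has its own governing sequence and all of them are jointly stationary in $n$, then one needs averages along three or more special flows. For constant roofs these are already multiple ergodic averages of higher order, and the estimate of Section 3 does not apply to them.

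\end{document}
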